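# Size and Complexity of the Covariance Correction in the Deterministic Policy Gradient Method for MPC-Based Policies

Claude

*Autonomous unpublished manuscript*

Abstract— **In this paper, we study the covariance correction that the Deterministic Policy Gradient method needs when a Gaussian exploration is projected on the feasible set of an MPC scheme. We ask how large this correction can be, and whether it can be computed. For $m$ inputs and constraints qualified with margin $r$, we show that its worst-case norm is $m^{3/2}(r(2-r))^{-m/2-1}$, up to constant factors. If at most $k$ constraints are active on the first input, the worst case is $k^{(1/r-1)^2+o(1)}$, and sampling is efficient. For linear MPC schemes with a prediction horizon, we show that it is NP-hard to approximate the correction with a better exponential rate than the one obtained by ignoring it. A simple example shows that the projection can hide the sign of the policy gradient for exponentially many transitions.**

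## I. Introduction

Reinforcement Learning (RL) can tune a Model Predictive Control (MPC) scheme from closed-loop data while the scheme enforces hard constraints. The Deterministic Policy Gradient (DPG) method [18] is a common tool for this task. It needs inputs that depart from the policy, and these are often produced by adding a random disturbance and projecting the result on the feasible set [11], [16].

Gros and Zanon [10] showed that this projection biases the compatible advantage function approximation (CAFA) of [18]. They removed the bias by centering the exploration and multiplying it by its scaled inverse covariance $M$. They proposed to estimate $M$ by sampling, and remarked that no simple alternative seemed to exist. Their analysis does not say how large $M$ is. Its size matters, because a large $M$ means that some input direction is hardly explored.

Related degeneracies have been reported. In [9], the covariance of a different exploration, generated by disturbing the MPC cost, is seen to collapse at strongly active constraints. The rank deficiency of the Jacobian of the projection is discussed in [11], [16], and [14] avoids the correction by tightening the constraints. In conic geometry, the norm and the mean of a projected Gaussian vector are well understood [1], [8], and Kabluchko [12] recently showed that circular cones are extremal for both. On the computational side, the Lipschitz constant of a parametric quadratic program is APX-hard [15]. We are not aware of earlier results on the worst-case smallest eigenvalue of the covariance, or on the complexity of approximating its inverse.

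We settle both questions. We determine the worst-case size of $M$ up to constants in terms of the number of inputs, and its exact exponent in terms of the number of active constraints. The extremal cones are not circular: they have a crease that captures almost all the projected samples. We then prove an optimal inapproximability result, which turns the remark in [10] into a theorem.

Section II introduces the setting. Section III contains the two sharp bounds on $M$, and Section IV treats its computation for MPC-based policies. An example is given in Section V, and Section VI concludes.

## II. Background

We consider a system with state $s$, input $a\in\mathbb R^m$, $m\ge3$, stage cost $L$ and discount factor $\gamma\in(0,1)$. The policy $\pi_\theta(s)$ is the first input $u_0$ of the solution of

$$\begin{aligned}\min_{u}\quad&V^{\rm f}_\theta(\hat s_N)+\sum_{j=0}^{N-1}L_\theta(\hat s_j,u_j)\\ \text{s.t.}\quad&\hat s_{j+1}=F_\theta(\hat s_j,u_j),\quad \hat s_0=s,\\ &H_\theta(\hat s_j,u_j)\le0,\quad H^{\rm f}_\theta(\hat s_N)\le0.\end{aligned}\tag{1}$$

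Let $\mathbb U$ be the set of inputs $u_0$ that can be completed into a feasible sequence for (1). A disturbance $d$ yields the exploration

$$e\in\arg\min\{\|e-d\| : \pi_\theta(s)+e\in\mathbb U\},\tag{2}$$

with mean $\mu_e$ and covariance $\Sigma_e$. Unless stated otherwise, $d=\sqrt\sigma\,g$ with $g\sim\mathcal N(0,I)$. The gradient of the closed-loop cost $J(\pi_\theta)$ is estimated in [10] through the CAFA

$$\hat A^w=w^\top\nabla_\theta\pi_\theta\,M\,(e-\mu_e),\qquad M=\sigma\Sigma_e^{-1},\tag{3}$$

in the limit $\sigma\to0$.

### A. Small Exploration

*Assumption 1:* The following hold:

a. $\mathbb U$ is closed and, as $t\downarrow0$, the sets $(\mathbb U-\pi_\theta(s))/t$ converge in the Painlevé–Kuratowski sense to a closed convex cone $K$.

b. $K$ contains a ball of radius $r\in(0,1)$ centered at a unit vector $c$.

Assumption 1a holds if $\mathbb U$ is closed and convex. It also holds if $\mathbb U$ is described by smooth inequalities satisfying the Mangasarian–Fromovitz constraint qualification [17, Ch. 6]. Assumption 1b quantifies that qualification: every active unit normal $n$ satisfies $n^\top c\le-r$. We call $r$ the *margin*; it is the condition measure of Goffin [7]. We write $\mathcal K_{m,r}$ for the set of cones satisfying Assumption 1b, $\Pi_K$ for the projection on $K$, and

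$$\Sigma_K=\operatorname{Cov}(\Pi_Kg),\qquad M_K=\Sigma_K^{-1}.$$

The following reduction is standard.

*Lemma 1:* Under Assumption 1, $\lim_{\sigma\to0}M=M_K\succeq I$.

*Proof:* The point $e/\sqrt\sigma$ is nearest to $g$ in $(\mathbb U-\pi_\theta(s))/\sqrt\sigma$, and has norm at most $2\|g\|$. Its cluster points lie in $K$ and are no farther from $g$ than any point of $K$. Hence it tends to $\Pi_Kg$, and dominated convergence gives $\Sigma_e/\sigma\to\Sigma_K$. This limit is invertible because $\Pi_K$ is the identity on an open set. Since $\Pi_K$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\Sigma_K\preceq I$. ■

### B. Notation and Elementary Facts

We set

$$q=r(2-r),\qquad\alpha=\sqrt{1-r},\qquad\beta=\sqrt{r(1-r)},$$

so that $\alpha^4=1-q$ and $r^2+\alpha^2+\beta^2=1$. We will use three facts repeatedly.

First, let $z\sim\mathcal N(0,I_\ell)$ and $R=\alpha^2\|z\|/\sqrt q$. Then $R^2+\|z\|^2=\|z\|^2/q$, so every nonnegative function $F$ satisfies

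$$\mathbb E\big[e^{-R^2/2}F(z)\big]=q^{\ell/2}\,\mathbb E\big[F(\sqrt q\,z)\big].\tag{4}$$

Second, let $f=v^\top\Pi_Kg$. Homogeneity and $\mathbb E\|g\|^3=(m+1)\mathbb E\|g\|$ give $\operatorname{Cov}(f,\|g\|^2)=\mathbb Ef$. Since $\operatorname{Var}\|g\|^2=2m$,

$$\operatorname{Var}f\ge(\mathbb Ef)^2/(2m).\tag{5}$$

Third, consider $K=\{(x_1,x'):\psi(x')\le rx_1\}$, with $\psi$ sublinear and $\Lambda$-Lipschitz. This cone has margin at least $r/\sqrt{r^2+\Lambda^2}$ around the first coordinate vector. The optimality conditions for $x=\Pi_Kg$ read

$$x_1=g_1+\lambda r,\qquad g'-x'\in\lambda\,\partial\psi(x'),\tag{6}$$

where $\lambda\ge0$ vanishes if the constraint is inactive.

## III. Size of the covariance correction

### A. Dependence on the Number of Inputs

In this subsection we fix $\bar r<1$ and assume $r\le\bar r$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\bar r$.

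We first identify disturbances that no cone of margin $r$ can project onto a given hyperplane. For a unit vector $p\perp c$, we decompose

$$g=g_c\,c+g_p\,p+z,\qquad z\perp c,p.\tag{7}$$

*Lemma 2:* Let $K\in\mathcal K_{m,r}$, $x=\Pi_Kg$ and $\kappa=(2-r)/(2\alpha^3)$. Then $c^\top x\ge g_c$. If moreover $g_c\ge0$, $g_p>0$ and

$$\Delta:=\frac{r^2}{2\alpha}g_p+rg_c-\frac{\|z\|^2}{4\kappa g_p}>0,$$

then $p^\top x\ge g_p\Delta/(\Delta+\|g\|)$.

*Proof:* The case $g\in K$ is immediate. Otherwise $g-x=\lambda n$, where $n$ is a unit vector of the polar cone and $\lambda=n^\top g\in(0,\|g\|]$. Since $c+rn\in K$, we have $n^\top c\le-r$, which gives the first claim.

Let $t=n^\top p$, so that $p^\top x=g_p-\lambda t$. If $t\le0$ we are done, so let $t>0$. The component of $n$ orthogonal to $c,p$ has norm $h$, with $h^2\le1-r^2-t^2$. From $\lambda\le-rg_c+tg_p+h\|z\|$ we get

$$p^\top x/t\ge(1/t-t)\,g_p+rg_c-h\|z\|.\tag{8}$$

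The quantity $1/t-t$ is a convex function of $t^2$. Its tangent at $t^2=\alpha^2$, together with $\alpha^2-t^2\ge h^2-\beta^2$, yields

$$\frac1t-t\ge\frac r\alpha+\kappa(\alpha^2-t^2)\ge\frac{r^2}{2\alpha}+\kappa h^2.$$

We insert this in (8) and minimize over $h$, which gives $p^\top x\ge t\Delta$. We also have $p^\top x\ge g_p-t\|g\|$. Adding these two inequalities with weights $\|g\|$ and $\Delta$ eliminates $t$ and proves the second claim. ■

The next lemma provides the extremal cone. We split $x=(x_1,x_2,x_y,x_z)\in\mathbb R\times\mathbb R\times\mathbb R^\nu\times\mathbb R^\ell$, with $\nu\ge0$ and $\ell\ge1$, and likewise for $g$. The block $x_y$ is needed only in Section IV.

*Lemma 3:* Let $\psi_0$ be a seminorm and

$$K=\{x:\alpha|x_2|+\psi_0(x_y)+\beta\|x_z\|\le rx_1\}.\tag{9}$$

Then $x=\Pi_Kg$ satisfies

$$\mathbb P[x_2\ne0]\le q^{\ell/2},\qquad\mathbb E[x_2^2]\lesssim\ell^{-3/2}q^{\ell/2+2}.$$

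*Proof:* By (6), $|x_2|=(|g_2|-\lambda\alpha)_+$ and $\|x_z\|=(\|g_z\|-\lambda\beta)_+$. The feasibility of $x$ therefore requires

$$\alpha(|g_2|-\lambda\alpha)+\beta(\|g_z\|-\lambda\beta)\le r(g_1+\lambda r),$$

that is, $\lambda\ge\alpha|g_2|+\beta\|g_z\|-rg_1$. It follows that

$$|x_2|\le\big(r|g_2|+r\alpha g_1-\alpha\beta\|g_z\|\big)_+=\sqrt{rq}\,\max_\pm(\xi_\pm-R)_+.$$

Here $\xi_\pm=(\alpha g_1\pm g_2)/\sqrt{2-r}$ are standard normal and independent of $R=\alpha^2\|g_z\|/\sqrt q$. Conditionally on $R$,

$$\mathbb P[\xi_\pm>R]\le\tfrac12e^{-R^2/2},\qquad\mathbb E(\xi_\pm-R)_+^2\le e^{-R^2/2}\min(1,R^{-3}).$$

Now (4) gives the first bound, as well as

$$\mathbb E[x_2^2]\le2rq^{\ell/2+1}\alpha^{-6}\,\mathbb E\min(1,\|g_z\|^{-3}).$$

The last expectation is $O(\ell^{-3/2})$, because $\mathbb E\|g_z\|^{-4}=1/((\ell-2)(\ell-4))$ for $\ell\ge5$. Since $r\le q$, the second bound follows. ■

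*Theorem 1:* For all $m\ge3$ and $0<r\le\bar r$,

$$\sup_{K\in\mathcal K_{m,r}}\|M_K\|\asymp m^{3/2}\big(r(2-r)\big)^{-m/2-1}.\tag{10}$$

*Proof:* Let $\ell=m-2$. The cone (9) with $\nu=0$ has margin $r$, so Lemma 3 gives the lower bound.

For the upper bound, take $K\in\mathcal K_{m,r}$, a unit vector $v$, $x=\Pi_Kg$ and $f=v^\top x$. After a change of sign, $v=p\cos\phi+c\sin\phi$ for some unit $p\perp c$ and $\phi\in[0,\pi/2]$. With (7), the variables

$$\xi=\frac{g_p+\alpha g_c}{\sqrt{2-r}},\qquad\eta=\frac{g_c-\alpha g_p}{\sqrt{2-r}}$$

and $z$ are independent and standard normal. Let $R=\alpha^2\|z\|/\sqrt q$. Expanding gives $\xi^2-\alpha^2\eta^2=rg_p^2+2\alpha g_pg_c$, and hence

$$g_p\Delta=\frac r{2\alpha}\big(\xi^2-\alpha^2\eta^2-R^2\big).\tag{11}$$

Consider the event

$$\mathcal E=\Big\{0\le\eta\le1,\quad\sqrt{R^2+2}\le\xi\le\sqrt{R^2+3},\quad\|z\|^2\le2qm\Big\}.$$

On $\mathcal E$, the bracket in (11) lies in $[1,3]$, and

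$$g_p=\frac{\xi-\alpha\eta}{\sqrt{2-r}}\ge\frac14,\qquad g_c=\frac{\alpha\xi+\eta}{\sqrt{2-r}}\ge\alpha,\qquad\|g\|^2\le\frac{\|z\|^2}q+4\le2m+4.$$

In particular, $0<\Delta\le6/\alpha$. Lemma 2 gives $p^\top x\gtrsim r/\sqrt m$ and $c^\top x\ge\alpha$. Therefore $f\ge\delta$ on $\mathcal E$, for some $\delta\asymp q/\sqrt m$.

When $\|z\|^2\le2qm$ we have $R^2\le2m$, so the interval for $\xi$ has probability $\gtrsim m^{-1/2}e^{-R^2/2}$. By (4) and Markov's inequality,

$$\mathbb P[\mathcal E]\gtrsim m^{-1/2}q^{\ell/2}\,\mathbb P[\|z\|^2\le2m]\gtrsim m^{-1/2}q^{\ell/2}.$$

If $\mathbb Ef\le\delta/2$, then

$$\operatorname{Var}f\ge\delta^2\,\mathbb P[\mathcal E]/4\gtrsim m^{-3/2}q^{m/2+1}.$$

If $\mathbb Ef>\delta/2$, then (5) gives $\operatorname{Var}f\ge\delta^2/(8m)$. This implies the same bound, because $q\le\bar r(2-\bar r)<1$ entails $q^{\ell/2}\lesssim m^{-1/2}$. ■

The growth in (10) is caused by the projection, and not by a lack of room in $K$. Indeed, one can step into the interior before exploring, as in [4], [14]. With $\omega$ uniform on the unit sphere, the exploration $\sqrt{m\sigma}\,(c+r\omega)$ lies in $K$, has mean square at most $2m\sigma$, and has $M=r^{-2}I$.

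In contrast, (10) is exponential in $m$ for every $r<1$, even when $K$ is close to a half-space. For fixed $m$, it grows as $r^{-(m+2)/2}$. An exponent of half the dimension also arises in Dudley's use of nearest points to approximate convex bodies [3].

No other distribution of the disturbance avoids the problem, as long as it is selected without regard to the constraints.

*Corollary 1:* Let $d_1,\dots,d_T\in\mathbb R^m$ have any joint distribution. There exist $K\in\mathcal K_{m,r}$ and a hyperplane that contains all of $\Pi_Kd_1,\dots,\Pi_Kd_T$ with probability at least $1-Tq^{m/2-1}$.

*Proof:* For (9) with $\nu=0$, the set $\{g:x_2\ne0\}$ is a cone, so its normalized spherical measure is at most $q^{m/2-1}$. Rotate (9) uniformly at random, independently of the $d_j$. By the union bound, the claim holds on average over the rotation. It therefore holds for some rotation. ■

In particular, the sample covariance proposed in [10] can remain singular for exponentially many samples.

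### B. Dependence on the Number of Active Constraints

The cone (9) is not polyhedral. We show next that limiting the number of constraints leads to a different law, in which the dimension plays no role. From here on, $r$ is fixed and constants may depend on it.

*Theorem 2:* Let $r\in(0,1)$ and $\rho=(1/r-1)^2$. As $k\to\infty$,

$$\sup\|M_K\|=k^{\rho+o(1)},\tag{12}$$

where the supremum is over all $m$ and all $K\in\mathcal K_{m,r}$ defined by at most $k$ linear inequalities.

*Proof:* Set $Z=\sqrt{2\log k}$.

*Upper bound.* Let $K=\{x:n_i^\top x\le0,\ i\le k\}$ with $\|n_i\|=1$. Take $v,p,x,f$ as in the proof of Theorem 1. Write $n_i=-\varrho_ic+t_ip+h_i\omega_i$, with $\omega_i\perp c,p$ a unit vector, $\varrho_i\ge r$ and $0\le h_i\le(1-r^2-t_i^2)^{1/2}$. Consider

$$\mathcal E=\big\{\max_i\omega_i^\top z\le Z,\quad rg_p\ge\alpha\beta Z+r,\quad rg_c\ge\alpha^3Z+r\big\}.$$

The three conditions are independent, and the first has probability at least $1/2$. Since $\alpha^2\beta^2+\alpha^6=r^2\rho$, we obtain $\mathbb P[\mathcal E]\ge k^{-\rho}e^{-O(Z)}$.

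We claim that $f\ge r^2$ on $\mathcal E$. As $c^\top x\ge g_c\ge1$, it suffices to show that $p^\top x\ge r^2$. Write $g-x=\lambda n$, where $\lambda\ge0$ and $n$ is a convex combination of the $n_i$. Let $\varrho=-n^\top c\ge r$ and $t=n^\top p$. If $\lambda t\le0$, then $p^\top x\ge g_p\ge1$.

Otherwise, $\lambda(\varrho^2+t^2)\le\lambda\|n\|^2=n^\top g$. By Jensen's inequality, $n^\top z\le Z\sqrt{1-r^2-t^2}$. The function $t\sqrt{1-r^2-t^2}$ is concave for $t\ge0$, and its tangent at $t=\beta$ is $\alpha\beta r+\alpha^3t$. Hence

$$\begin{aligned}(\varrho^2+t^2)\,p^\top x&\ge\varrho^2g_p+\varrho tg_c-t\,n^\top z\\&\ge r(rg_p-\alpha\beta Z)+t(rg_c-\alpha^3Z)\ge r^2.\end{aligned}$$

Since $\varrho^2+t^2\le1$, the claim follows. If $\mathbb Ef\le r^2/2$, we conclude that $\operatorname{Var}f\ge k^{-\rho-o(1)}$.

If $\mathbb Ef>r^2/2$, we need a dimension-free substitute for (5). For an index set $\mathcal J$, let $P_{\mathcal J}$ be the orthogonal projector on $\{n_i:i\in\mathcal J\}^\perp$. Near almost every $g$, $\Pi_K$ equals $P_{\mathcal I}$ for some set $\mathcal I=\mathcal I(g)$ indexing linearly independent normals. Gaussian integration by parts gives

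$$\mathbb E|\mathcal I|=\mathbb E\|g-x\|^2\lesssim\log k,\qquad\mathbb E\|P_{\mathcal I}v\|^2=\mathbb E[f\,v^\top g]\le\sqrt{\operatorname{Var}f}.$$

The first estimate holds because $g+\tau c\in K$ for $\tau=\max_i(n_i^\top g)_+/r$.

For each fixed $\mathcal J$, write $v^\top P_{\mathcal J}g=\|P_{\mathcal J}v\|\zeta_{\mathcal J}$ with $\zeta_{\mathcal J}$ standard normal. Then

$$\mathbb E\exp\big(\zeta_{\mathcal I}^2/4-|\mathcal I|\log k\big)\le\sqrt2\sum_{\mathcal J}k^{-|\mathcal J|}=\sqrt2\,(1+1/k)^k\le4.$$

Jensen's inequality gives $\mathbb E\zeta_{\mathcal I}^2\lesssim\log^2k$. As $f=\|P_{\mathcal I}v\|\zeta_{\mathcal I}$, the Cauchy–Schwarz inequality yields $(\mathbb Ef)^2\lesssim\log^2k\,\sqrt{\operatorname{Var}f}$. Thus $\operatorname{Var}f\gtrsim\log^{-4}k$, which completes the upper bound.

*Lower bound.* Take $\ell=\lfloor k/2\rfloor$, $\nu=0$ and

$$K=\{x:\beta|x_2|+\alpha\max_i(x_z)_i\le rx_1\}.$$

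This cone has margin $r$ and is defined by $2\ell$ inequalities. Let $x=\Pi_Kg$ and $h=\max_i(x_z)_i$. By (6), $|x_2|=(|g_2|-\lambda\beta)_+$ and $\sum_i((g_z)_i-h)_+=\lambda\alpha$. Feasibility gives $\alpha h\le rg_1+r^2\lambda$. If $x_2\ne0$, then $\lambda<|g_2|/\beta$, and therefore

$$\alpha g_1+\sqrt r\,|g_2|\ge\sqrt\rho\,h,\qquad\sum_i((g_z)_i-h)_+\le|g_2|/\sqrt r.\tag{13}$$

Fix $\epsilon\in(0,1)$. The number of entries of $g_z$ above $(1-\epsilon)Z+1$ is binomial with mean $k^{2\epsilon-\epsilon^2-o(1)}$. Outside an event whose probability decays faster than any power of $k$, this number exceeds $k^\epsilon$, and $k^\epsilon>|g_2|/\sqrt r$. The second part of (13) then forces $h>(1-\epsilon)Z$.

Since $\alpha g_1\pm\sqrt r\,g_2$ are standard normal, the first part of (13) gives $\mathbb P[x_2\ne0]=O(k^{-\rho(1-\epsilon)^2})$. As $\epsilon$ is arbitrary and $|x_2|\le|g_2|$, Hölder's inequality yields $\mathbb E[x_2^2]\le k^{-\rho+o(1)}$. ■

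## IV. Computing the correction for MPC-based policies

The sample covariance of $N_{\rm s}$ projections $\Pi_Kg$ has mean squared Frobenius error $O(m^2/N_{\rm s})$. Hence $O(m^2\|M_K\|^2)$ samples determine $M_K$ within a factor of two with probability $0.9$. By Theorem 2, the sampling procedure of [10] needs only polynomially many samples when the margin is fixed and the constraints on $u_0$ are listed explicitly.

In an MPC scheme, however, the constraints on $u_0$ are implicit, because the later inputs are free. We therefore consider cones

$$K=\{x\in\mathbb R^m:\exists\,\bar u,\ Ax+B\bar u\le0\},\tag{14}$$

given by rational matrices $A,B$. Each of them arises from a linear-quadratic scheme (1) of polynomial size, as follows. Let $\iota_j$ denote the coordinate vectors and $\bar u=(u_1,\dots,u_{N-1})$, and use a model that stores the past inputs. Take the terminal constraint $A(u_0-\theta\iota_2)+B\bar u\le0$ and the cost $\|u_0-\theta\iota_2\|^2+\|\bar u\|^2$. Then $\pi_\theta=\theta\iota_2$ and $\mathbb U=\pi_\theta+K$. Thus $M=M_K$ for every $\sigma$, and $\nabla_\theta\pi_\theta M\nabla_\theta\pi_\theta^\top=(M_K)_{22}$.

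We will use two known results.

(R1) It is NP-complete to decide whether an unweighted graph has a cut with more than $\tau$ edges [6].

(R2) For $\varsigma\in(0,1)$, one can construct a rational cone $\mathcal P$ of the form (14) with

$$\{(z,t)\in\mathbb R^{\ell+1}:\|z\|\le t\}\subseteq\mathcal P\subseteq\{(z,t):\|z\|\le(1+\varsigma)t\},$$

in time polynomial in $\ell$ and $\log(1/\varsigma)$. This is the construction of Ben-Tal and Nemirovski [2], in the rational form of Kocuk [13, Sec. 3].

*Theorem 3:* Fix a rational $r\in(0,1)$ and $\epsilon\in(0,1)$. For cones (14) that have margin $r$ around $c=\iota_1$, it is NP-hard to distinguish between

$$\text{(i)}\ \ \|M_K\|\le2^{m^\epsilon}\qquad\text{and}\qquad\text{(ii)}\ \ (M_K)_{22}\ge2^{-m^\epsilon}q^{-m/2}.$$

The reduction adds to (9) a constraint whose redundancy is hard to decide, in the spirit of the containment problems of [5]. If that constraint is not redundant, it cuts off part of the crease, and the exploration escapes there.

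*Proof:* Take a graph with $\nu$ vertices, $\nu$ large, edge set $E$, and an integer $1\le\tau\le\nu^2$. Define

$$\Phi(y)=\sum_{ij\in E}|y_i-y_j|,\qquad\Psi(y)=2\tau\|y\|_\infty.$$

Both functions are $2\nu^2$-Lipschitz for $\|\cdot\|_\infty$. Set $m=\nu^{\lceil4/\epsilon\rceil}$ and $\ell=m-\nu-2$.

Using the rational parametrization of the circle, select $\tilde r\in[r+1/m,r+2/m]$ such that $\sqrt{\tilde r}$ and $\sqrt{1-\tilde r}$ are rationals with $O(\log m)$ bits. In this proof, $\alpha,\beta,\tilde q$ are computed from $\tilde r$. Let

$$\begin{aligned}\psi_1(x_2,y)&=\max\{\alpha|x_2|+m^{-2}\Psi(y),\ m^{-2}\Phi(y)\},\\K_0&=\{x:\psi_1(x_2,x_y)+\beta\|x_z\|\le\tilde rx_1\}.\end{aligned}\tag{15}$$

The function $\psi_1$ is $\alpha$-Lipschitz in $x_2$, and $\Lambda$-Lipschitz in $y$ with $\Lambda=2m^{-3/2}$. So $K_0$ has margin at least $\tilde r/\sqrt{1+\Lambda^2}\ge r$. Let $x=\Pi_{K_0}g$.

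*No cut exceeds $\tau$.* The convex function $\Phi$ attains its maximum over $[-1,1]^\nu$ at a vertex, where it equals twice the size of a cut. Hence $\Phi\le\Psi$ everywhere, and $K_0$ has the form (9). Since $\tilde q/q\le1+2/(rm)$, Lemma 3 gives

$$\operatorname{Var}x_2\lesssim\tilde q^{\,\ell/2}\le2^{O(\nu)}q^{m/2}.\tag{16}$$

*Some cut exceeds $\tau$.* The cone $K_0$ is invariant under $x_2\mapsto-x_2$, under $x_y\mapsto-x_y$, and under orthogonal maps of $x_z$. These three blocks are therefore centered, $\Sigma_{K_0}$ is block diagonal, and its last block is a multiple of the identity. We bound the four blocks using (6).

1. We have $x_1\ge(g_1)_+$, so (5) gives $\operatorname{Var}x_1\gtrsim1/m$.

2. We have $\lambda\tilde r\le\|x-g\|\le\|g\|$, and thus
$$\|x_y-g_y\|\le\Lambda\|g\|/r.\tag{17}$$
The root mean square of the right side is $2/(rm)\le1/2$, so $\operatorname{Cov}(x_y)\succeq I/4$.

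3. Consider the event on which $\tilde rg_1\ge3$, $|g_2|\le1$, $\Lambda\|g_y\|\le1$ and $\|g_z\|\ge1$. Its probability is $\gtrsim1$. If $\lambda=0$, then $x_z=g_z$. Otherwise the constraint is active. The subgradient inequality gives $\psi_1(x_2,x_y)\le\psi_1(g_2,g_y)\le2$, so that $\beta\|x_z\|\ge1$. In both cases $\|x_z\|\ge1$, so each entry of $x_z$ has variance $\gtrsim1/m$.

4. Let $\chi\in\{\pm1\}^\nu$ encode the cut, so that $\Phi(\chi)-\Psi(\chi)\ge2$. The event
$$\|g_y-\chi\|_\infty\le\frac1{8\nu^2},\quad|g_1|\le1,\quad1\le g_2\le2,\quad\|g_z\|^2\le2m$$
has probability $2^{-O(\nu\log\nu)}$. On it $\|g\|\le2\sqrt m$, so (17) gives $\|x_y-\chi\|_\infty\le1/(4\nu^2)$, and hence $\Phi(x_y)-\Psi(x_y)\ge1$. Suppose that $|x_2|<m^{-2}$. Then the second term in $\psi_1$ is strictly the larger one, so $\psi_1$ is locally independent of $x_2$. By (6), $x_2=g_2\ge1$, a contradiction. Thus $\operatorname{Var}x_2\ge m^{-4}2^{-O(\nu\log\nu)}$.

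Altogether,

$$\Sigma_{K_0}\succeq2^{-O(\nu\log\nu)}I.\tag{18}$$

*Linear constraints.* Apply (R2) with $\varsigma=2^{-m^2}$, and let

$$K=\{x:\exists\,t,\ (x_z,t)\in\mathcal P,\ \psi_1(x_2,x_y)+\beta t\le\tilde rx_1\}.$$

With auxiliary variables for the absolute values, $K$ has a description (14) computable in polynomial time. It contains $K_0$, so it has margin $r$. Dividing $x_z$ by $1+\varsigma$ maps $K$ into $K_0$, so $\operatorname{dist}(g,K_0)\le\operatorname{dist}(g,K)+\varsigma\|g\|$. Since $\Pi_{K_0}g\in K$,

$$\|\Pi_Kg-\Pi_{K_0}g\|^2\le\operatorname{dist}(g,K_0)^2-\operatorname{dist}(g,K)^2\le2\varsigma\|g\|^2.$$

The standard deviation in any unit direction thus changes by at most $\sqrt{2\varsigma m}$, and (16) and (18) remain valid for $K$.

Finally, $m^\epsilon\ge\nu^4$ and $(M_K)_{22}\ge1/(\Sigma_K)_{22}$. Hence (18) implies (i) and (16) implies (ii), and the result follows from (R1). ■

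We call $\hat M$ a $\Gamma$-approximation of the correction if $M_K\preceq\hat M\preceq\Gamma M_K$. Theorems 1 and 3 identify the best achievable $\Gamma$ up to subexponential factors.

*Corollary 2:* For the cones of Theorem 3, a multiple of the identity depending only on $m$ and $r$ is a $\Gamma$-approximation with $\Gamma=O(m^{3/2}q^{-m/2})$. Unless P = NP, no polynomial-time algorithm achieves $\Gamma=2^{-m^\epsilon}q^{-m/2}$ for all large $m$. The same holds for randomized algorithms, unless NP ⊆ BPP.

*Proof:* For the first value of $\Gamma$, Lemma 1 and Theorem 1 give $M_K\preceq\Gamma I\preceq\Gamma M_K$. For the second, apply Theorem 3 with $\epsilon/2$. For large $m$, the entry $\hat M_{22}$ is below $2^{-m^{\epsilon/2}}q^{-m/2}$ in case (i), and at least that value in case (ii). ■

A constant multiple of the identity in (3) is absorbed by $w$, so it amounts to making no covariance correction. In the worst case, no efficient method improves on the exponential rate of that choice. This statement concerns the matrix $M$ of the exploration (2). It does not exclude correct policy gradients obtained from other explorations or estimators.

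## V. Example

The extremal cones above are constructed, but the collapse also occurs with ordinary constraints. Consider $m$ nonnegative inputs sharing a budget $\theta$, with the policy

$$\pi_\theta=\arg\min_u\ \tfrac12\|u-3\iota_1\|^2\quad\text{s.t.}\quad u\ge0,\quad\mathbf 1^\top u\le\theta.\tag{19}$$

Near $\theta=1$ we have $\pi_\theta=\theta\iota_1$. The $m$ active constraints are linearly independent and have positive multipliers. The margin is at most $(m-1)^{-1/2}$, so the fixed-margin bound of Theorem 2 does not apply as $m$ grows.

The real system is one of

$$s_+=\pm(\mathbf 1^\top a-1)+n,\qquad L(s,a)=s,\tag{20}$$

with process noise $n$ uniform on $[-1,1]$. The two policy gradients are $\nabla_\theta J=\pm\gamma/(1-\gamma)$. We fix $\theta=1$. As in the example of [10], we use a uniform disturbance, here on $[-D,D]^m$ with $D\le1$, so that $\sigma=D^2/3$.

The projected input leaves part of the budget unused exactly when $d_1+\sum_{i\ge2}(d_i)_+<0$. Conditioning on the number $j$ of positive entries among $d_2,\dots,d_m$, this event has probability

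$$p_m=2^{-m}\sum_{j=0}^{m-1}\binom{m-1}j\frac1{(j+1)!}\le2^{-m}\sum_{j\ge0}\frac{m^j}{(j!)^2}\le2^{-m}\exp(2\sqrt m).$$

On that event $|\mathbf 1^\top e|\le D$, and otherwise $\mathbf 1^\top e=0$. Hence $\mathbf 1^\top\Sigma_e\mathbf 1\le3\sigma p_m$, and the Cauchy–Schwarz inequality gives

$$\nabla_\theta\pi_\theta M\nabla_\theta\pi_\theta^\top=M_{11}\ge\frac1{3p_m}.$$

Knowing $M$ exactly does not restore the missing information. When driven by the same noise and disturbances, the two systems (20) produce identical data until the budget is first left unused. Any estimator based on $T$ transitions therefore gets the sign of $\nabla_\theta J$ wrong with probability at least $(1-Tp_m)/2$, for one of the two systems.

For $m=50$ we have $p_m<1.3\cdot10^{-9}$, so an error probability below $1/4$ requires more than $3\cdot10^8$ transitions, whatever the value of $D$. In contrast, the feasible exploration $e=-D\iota_1$ reveals the sign in $O(D^{-2})$ transitions, for every $m$.

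## VI. Conclusions

This paper examined the inverse covariance that corrects the DPG method under projected exploration. We determined its worst-case size up to constants in terms of the number of inputs and the margin, and its exact exponent in terms of the number of active constraints. At a fixed margin, the correction can be sampled efficiently when the constraints on the first input are explicit. When they arise through a prediction horizon, improving on the exponential rate of the trivial approximation is NP-hard.

These are worst-case results, and the upper bounds on $M$ assume a Gaussian disturbance. They suggest that MPC-based policies with many coupled inputs should use an exploration adapted to the constraints.
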